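# The Size of Linear Diffusions That Reproduce MultiVCRank

Claude

*Autonomous unpublished manuscript*

**Abstract**—MultiVCRank ranks images by a nonlinear system in which images and visual concepts reinforce one another. A natural competitor lets the query weight a graph and then runs a linear random walk with restart. We ask how many vertices such a graph needs to reproduce MultiVCRank on every query, when it may depend arbitrarily on the database. We fix the parameters of MultiVCRank in $(1/2,1)$, allow all probability vectors as queries, and consider the worst database with $N$ images and concepts. For walks that are affine in the query and have a sufficiently small constant restart probability, the optimal size for error $\varepsilon\ge 1/N$ is $N^{(1+o(1))\log_2\log_2(1/\varepsilon)}$ as $\varepsilon\to0$. At error $1/N$, affine walks of polynomial size need a polynomially small restart probability, and some such probability suffices. With constant restart probability, $N^{\Omega(\log\log N)}$ vertices remain necessary under either of two relaxations: the affine walk only has to order well-separated images with an inverse-polynomial margin, or the walk must reach error $1/N$ but may normalize its columns after seeing the query.

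## I. INTRODUCTION

Graph-based image retrieval spreads the information in a query over a network of similar images. When images are described by several visual concepts, there are two ways to do this. The first weights the concepts according to the query, merges them into one graph, and solves a linear ranking problem. The second keeps the concepts in a tensor and updates their weights together with the image scores. Li, Ye and Ng [1] developed the second approach into MultiVCRank, which beat query-weighted versions of ManifoldRank [4] and HypergraphRank [5] in their experiments. They attribute the gain to mutual reinforcement.

Experiments of this kind leave open whether a better graph would close the gap. Such a graph could have vertices for regions, concepts or tuples of images, and it could be optimized offline for the database. Many hypergraph methods do reduce to graph methods [6], [7]. Moreover, MultiVCRank is a contraction in the parameter range analyzed in [1], so multiple equilibria and instability cannot separate it from a linear method.

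In this paper, we determine the cost of such a reduction in that range. We regard the vertices of the graph as the memory states of a walker who receives random samples from the query. MultiVCRank evaluates a random tree on these samples, whereas the walker must process them in sequence. For databases with $N$ images and concepts and arbitrary query vectors, we prove the following worst-case results.

1. For walks that are affine in the query, with a small constant restart probability and error $1/N$, the optimal size is $N^{(1+o(1))\log_2\log_2N}$. Hence no polynomial-size graph of this kind replaces mutual reinforcement.
2. The obstruction disappears for long walks. At the same error, affine walks achieve polynomial size with a suitable inverse-polynomial restart probability, and they cannot achieve it with restart probability $N^{-o(1)}$.
3. For constant restart probability, the size remains superpolynomial if the affine walk only has to preserve clear rank differences with an inverse-polynomial margin. It also remains superpolynomial, at error $1/N$, if the columns of the merged graph are normalized for each query.

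The lower bounds use explicit Gaussian affinity tensors and no complexity assumption.

Section II discusses earlier work. Section III defines the problem and gives the upper bounds, Section IV gives the lower bounds, and Section V concludes. The theorems are proved in the appendices.

## II. RELATED WORK

We discuss ranking methods in Sections II-A and II-B, and the sources of our techniques in Sections II-C and II-D.

### A. ManifoldRank and HypergraphRank

ManifoldRank [4] and HypergraphRank [5] propagate an initial label vector linearly. Agarwal et al. [6] showed that several hypergraph Laplacians come from graph constructions. Chitra and Raphael [7] studied when a hypergraph walk is a walk on an undirected clique graph. Bu et al. [14] recently questioned whether the gains of hypergraph learning methods are due to higher-order information. We compare a nonlinear method with walks on arbitrary auxiliary directed graphs, which must serve all queries.

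### B. MultiRank, HAR and Multilinear PageRank

MultiVCRank builds on MultiRank [2] and HAR [3], and is related to multilinear PageRank [8]. The theory of these models has concentrated on uniqueness and on solvers; see [9], [11]. The spacey random walk [10] realizes such equations by a process that uses its entire occupation history. Our question concerns processes with finitely many states.

### C. Linearization

Carleman linearization introduces a coordinate for every monomial; see [12], and [13] for its relation to higher-order networks. Truncation at degree $\Theta(\log(1/\varepsilon))$ keeps tensor powers of total dimension $N^{\Theta(\log(1/\varepsilon))}$. Our first construction lowers the exponent by using the classical register-saving evaluation order [16], whose cost on branching processes was analyzed by Brázdil et al. [15]. We know of no earlier superpolynomial lower bound for approximating a contractive tensor ranking by linear diffusions.

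### D. Tree Evaluation

Cook et al. [17] introduced the tree evaluation problem. Cook and Mertz [18] solved it in unexpectedly little space, and our second construction uses their theorem. Lower bounds are known for read-once programs [20], [21] and for programs with boundedly many reads [22]. Hrubeš and Yehudayoff [23] separated monotone circuits from monotone algebraic branching programs.

These lower bounds concern exact computation. A diffusion only approximates its target and receives repeated random samples, and the event that distinguishes it from MultiVCRank is rare. We therefore need correlation bounds and a way to handle repetitions. We borrow three ideas: examining the last leaf read [20], passing to monotone subsequences of a reading order [24], and applying Markov's polynomial inequality to acceptance probabilities [25].

## III. THE LINEARIZATION SCHEME

### A. Problem Definition

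A database has $m$ images and $n$ concepts, and its *size* is $m+n$. Concept $k$ is a hyperedge $E_k$ in which image $i$ has a feature vector $g(i,k)$. Following [1], put

$$t_{ijk}=\exp\left(-\frac{\|g(i,k)-g(j,k)\|^2}{2\sigma^2}\right)\quad\text{for } i,j\in E_k, \tag{1}$$

and $t_{ijk}=0$ otherwise. Normalizing over the first, second and third index gives the tensors $T^{(1)},T^{(2)},T^{(3)}$, with zero fibers replaced by uniform ones.

A *query* is any pair $q=(o,r)$ of probability vectors on the images and on the concepts. The scores are the probability vectors satisfying

$$\begin{aligned}
x&=(1-\alpha)T^{(1)}yz+\alpha o,\\
y&=(1-\beta)T^{(2)}xz+\beta o,\\
z&=(1-\gamma)T^{(3)}xy+\gamma r,
\end{aligned}\tag{2}$$

where $(T^{(1)}yz)_i=\sum_{j,k}t^{(1)}_{ijk}y_jz_k$, and similarly for the other products. Images are ranked by $x=x(q)$.

Throughout, $\alpha,\beta,\gamma\in(1/2,1)$ are fixed, constants may depend on them, and $\log$ has base two. Put $\theta=1-\min\{\alpha,\beta,\gamma\}<1/2$. The right side of (2) contracts the maximum of the three 1-norm distances by the factor $2\theta$, so the solution is unique. System (2) is MultiVCRankII. If $\alpha=\beta$, symmetry and uniqueness give $x=y$, and we obtain MultiVCRankI. Our results thus cover both methods.

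A *linear diffusion* with $S$ vertices and restart probability $\lambda\in(0,1]$ returns

$$\tilde x(q)=W\sum_{j\ge1}\lambda(1-\lambda)^{j-1}P(q)^{j-1}v(q). \tag{3}$$

Here $P(q)$ is a column-stochastic $S\times S$ matrix and $v(q)$ is a probability vector, so the sum is a personalized PageRank vector. The readout $W$ is a nonnegative $m\times S$ matrix with column sums at most one, and it does not depend on $q$. All these objects may depend arbitrarily on the database. The *error* is $\sup_q\|\tilde x(q)-x(q)\|_1$. We consider two classes.

- The diffusion is *affine* if $P$ and $v$ are affine functions of $(o,r)$.
- It is *normalized* if $P$ and $v$ arise from nonnegative affine functions of $(o,r)$ by scaling each column to sum to one. Zero columns become uniform.

Every affine diffusion is normalized. Mixing the transition matrices of the concepts with weights $r_k$ gives an affine diffusion. The random walk on the merged affinities $\sum_kr_kt_{ijk}$, which underlie the ManifoldRank_VC baseline of [1], gives a normalized one.

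Let $S^*(N,\varepsilon,\lambda)$ be the least $S$ such that every database of size at most $N$ has an affine diffusion with at most $S$ vertices, error at most $\varepsilon$, and restart probability at least $\lambda$. It is infinite if there is no such $S$.

### B. Calculation of Scores by Random Trees

We use the standard branching interpretation of quadratic equations; compare [11], [15]. Grow a binary tree with node types X, Y and Z from a root of type X. A node is a leaf with probability $\alpha$, $\beta$ or $\gamma$, according to its type. Otherwise it has one child of each of the other two types. We call the resulting tree a *shape*.

Leaves of types X and Y draw independent labels from $o$, and leaves of type Z draw from $r$. An internal X-node whose children have labels $j,k$ takes label $i$ with probability $t^{(1)}_{ijk}$. Internal Y-nodes and Z-nodes use $T^{(2)}$ and $T^{(3)}$.

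**Lemma 1:** The shape has at least $J$ internal nodes with probability at most $\rho^J$, where $\rho=4\theta(1-\theta)<1$. The root label has law $x(q)$.

*Proof:* Reveal the nodes one at a time. If there are $J$ internal nodes, then at least $J$ of the first $2J-1$ nodes revealed are internal. Each is internal with conditional probability at most $\theta$, and Chernoff's bound gives $\Pr[\mathrm{Bin}(2J,\theta)\ge J]\le\rho^J$. In particular, the tree is almost surely finite, for any root type. Conditioning on the first branching shows that the three root laws solve (2). ∎

### C. The Proposed Algorithms

Algorithm 1 outlines our two diffusions. In both, a vertex is a memory state of a walker who evaluates the random tree. A step uses at most one draw from $o$ or $r$, so the transition matrix is affine in the query.

> **Algorithm 1** Short-Walk (or Long-Walk) Linearization
>
> **Input:** a database, an accuracy $\varepsilon$, and a query $q$.
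>
> **Output:** the scores $\tilde x(q)$.
>
> **Procedure:**
> 1. List the shapes with $O(\log(1/\varepsilon))$ nodes (or fix a polynomially long list of seeds, each specifying a shape and its random choices).
> 2. At a restart, let the walker choose a shape (or a seed).
> 3. Let it label the tree, keeping pending labels on a stack (or using the Cook–Mertz procedure, and recovering each leaf label from fresh draws whenever it is needed).
> 4. Read out a finished walker as its root label, and return (3).

**Theorem 1:** There are constants $\lambda_0>0$ and $C$ such that, for $N\ge2$ and $0<\varepsilon\le1/4$,

$$\text{(a)}\quad S^*(N,\varepsilon,\lambda_0)\le\varepsilon^{-C}N^{\log\log(1/\varepsilon)+C},$$

$$\text{(b)}\quad S^*\big(N,\varepsilon,(\varepsilon/N)^C\big)\le(N/\varepsilon)^C.$$

Appendix A gives the proof. It uses only the stochasticity of the three tensors, so it also applies to HAR with the same parameters.

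## IV. LOWER BOUNDS

We first construct two databases. We then use them to bound the size needed for scores, for rankings, and for normalized diffusions.

### A. Construction of Hypergraphs

Let $N$ be large and let $K=2^h$ satisfy $2\le K\le\log N$. By the prime number theorem for progressions, there is a prime $p\equiv2\pmod 3$ in $[N/(8K),N/(4K)]$. For large $N$,

$$p\ge N^{3/4},\qquad 9^h\le p^{1/4},\qquad p^{h-1}\ge N^{h-2}. \tag{4}$$

Place $a=(a_1,\dots,a_K)\in\mathbb F_p^K$ on the leaves of a complete binary tree, from left to right. Give each internal node the sum of the cubes of its children's values, and let $F(a)$ be the root value. Cubing permutes $\mathbb F_p$, so $F$ is a bijection in each coordinate when the others are fixed.

Our databases are built from a directed acyclic graph $G$. For the *tree database*, $G$ is this binary tree. For the *ladder database*, $G$ has two nodes on each level $0,\dots,h-1$ and a root on level $h$. Every node above level 0 has the two nodes of the preceding level as its left and right children. Both graphs unfold into the complete binary tree. Let $s(\ell)$ be the node of $G$ corresponding to leaf $\ell$. In the ladder, it depends only on the parity of $\ell$.

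The images are $\star$ and the symbols $[u,c]$, and the concepts are $0$ and the symbols $\langle u,c\rangle$, where $u\in G$ and $c\in\mathbb F_p$. Thus $m=n=p|G|+1\le N/2$. We abbreviate $[\mathrm{root},c]$ to $[c]$.

Each concept $k$ has a matching $M_k$ on the images, and $M_0$ is empty. The matching of $\langle u,c\rangle$ contains $\{\star,[u,c]\}$. If $u$ has children $u',u''$, it also contains all pairs $\{[u',c'],[u'',c'']\}$ with $c'^3+c''^3=c$. Set

$$t_{ijk}=\begin{cases}1,& i=j\text{ or }\{i,j\}\in M_k,\\ 1/m,&\text{otherwise.}\end{cases}$$

This positive tensor has the form (1). Indeed, put every image in every hyperedge, and use feature vectors of length $\sigma\sqrt{\ln m}$ that are equal for matched images and orthogonal otherwise.

A pair lies in at most two matchings, and in at most one in the tree database. Hence

$$\begin{aligned}
\{i,j\}\in M_k&\ \Longrightarrow\ \tfrac13\le t^{(1)}_{ijk}\le\tfrac12\ \text{ and }\ t^{(3)}_{ijk}\ge\tfrac13,\\
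\{i,j\}\notin M_k&\ \Longrightarrow\ t^{(3)}_{ijk}\le\tfrac1m,\ \text{ and }\ t^{(1)}_{ijk}\le\tfrac1m\text{ if }i\ne j.
\end{aligned}\tag{5}$$

By symmetry, $T^{(2)}$ obeys the same bounds as $T^{(1)}$. Writing $e_i$ for a unit vector, we use the queries

$$q(a,\eta)=\Big(e_\star,\ (1-\eta)e_0+\frac\eta K\sum_{\ell=1}^Ke_{\langle s(\ell),a_\ell\rangle}\Big),\qquad 0\le\eta\le1. \tag{6}$$

Mutual reinforcement combines the concepts in this query level by level until it reaches the image $[F(a)]$. To quantify this, put $\theta_0=1-\max\{\alpha,\beta,\gamma\}$ and $\kappa=(\theta_0^2/18)^2$.

**Lemma 2:** There is a shape $\tau$ with exactly $K$ leaves of type Z such that, for $o=e_\star$ and every $a$,

$$\Pr(\tau)\cdot\Pr\big[\text{root label is }[F(a)]\ \big|\ \tau,\ \text{Z-leaf }\ell\text{ has label }\langle s(\ell),a_\ell\rangle\text{ for all }\ell\big]\ge\kappa^K.$$

*Proof:* Represent each node $u$ of the unfolded tree by a node of type X or Y, with type X at the root. Its children are a leaf, necessarily labeled $\star$, and a Z-node. This Z-node is a leaf if $u$ is a leaf. Otherwise its children represent $u'$ and $u''$.

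If $u$ has value $c$, require the Z-node to take label $\langle u,c\rangle$ and its parent to take label $[u,c]$. By (5), the branching and labeling choices for $u$ have probability at least $\theta_0\cdot\frac12\cdot\frac13\cdot\min\{\frac12,\frac{\theta_0}3\}=\sqrt\kappa$. There are $2K-1$ nodes $u$. ∎

### B. Approximation of Scores

Define

$$H(\varepsilon,\lambda)=\log\frac{\log(1/\varepsilon)}{\log\big(\lambda^{-1}\log(1/\varepsilon)\big)}.$$

**Theorem 2:** There is a constant $C$ such that, for all sufficiently large $N$, all $\varepsilon\in[1/N,1/4]$ and all $\lambda\in(0,1]$,

$$S^*(N,\varepsilon,\lambda)\ge N^{H(\varepsilon,\lambda)-C}.$$

Appendix C gives the proof, using the correlation bounds of Appendix B. Theorems 1 and 2 immediately yield our main conclusion.

**Corollary 1:** For fixed $\lambda\in(0,\lambda_0]$, as $\varepsilon\to0$ with $N\ge1/\varepsilon$,

$$S^*(N,\varepsilon,\lambda)=N^{(1+o(1))\log\log(1/\varepsilon)}.$$

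If $S^*(N,1/N,\lambda_N)$ is polynomially bounded, then $\lambda_N\le N^{-\Omega(1)}$. Conversely, it is polynomially bounded if $\lambda_N\le N^{-C}$ for a sufficiently large constant $C$.

### C. Preservation of Rankings

For retrieval, a diffusion may distort the scores as long as it orders the images correctly. For an integer $A\ge2$, consider the requirement

$$x_i(q)-x_j(q)\ge N^{-1/A}\ \Longrightarrow\ \tilde x_i(q)-\tilde x_j(q)\ge N^{-A}\quad\text{for all }q,i,j. \tag{7}$$

When $A$ is large, it concerns only widely separated images and permits a very small margin.

**Theorem 3:** For each integer $A\ge2$ there is $c>0$ with the following property. For all sufficiently large $N$ and every $\lambda\in(0,1]$, there is a database of size at most $N$ on which every affine diffusion that satisfies (7) and has restart probability at least $\lambda$ has at least $N^{cH(1/N,\lambda)-1}$ vertices.

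Appendix D gives the proof. Error $N^{-1/A}/2$ implies (7), so for fixed $\lambda\le\lambda_0$ the optimal size for this task is $N^{\Theta(\log\log N)}$.

### D. Normalized Diffusions

Normalization allows a vertex to concentrate on one concept of the query, so the walker can revisit that concept at will. The size is nevertheless superpolynomial.

**Theorem 4:** For each fixed $\lambda\in(0,1]$ there are $c,\varepsilon_0>0$ with the following property. If $1/N\le\varepsilon\le\varepsilon_0$, there is a database of size at most $N$ on which every normalized diffusion with error at most $\varepsilon$ and restart probability at least $\lambda$ has at least $N^{c\log\log(1/\varepsilon)}$ vertices.

Appendix E gives the proof. For $\lambda\le\lambda_0$, Theorem 1(a) matches the exponent up to a constant factor.

## V. CONCLUDING REMARKS

We have measured mutual reinforcement by the size of the linear diffusion needed to replace it. Even where MultiVCRank is a contraction, affine and normalized diffusions with constant restart probability need superpolynomial size at error $1/N$. For affine diffusions with a small constant restart probability, we found the exponent to first order. We also showed that a polynomially small restart probability brings the size down to a polynomial.

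The lower bounds concern dense worst-case databases and general query vectors, and they do not predict the gap on a particular image collection. They also do not cover the symmetric normalization of [4] or the nearest-neighbor step of [5]. It would be interesting to treat these, and to find the exact exponent for intermediate restart probabilities.

## APPENDIX A
## PROOF OF THEOREM 1

Let $J=\lceil\log(2/\varepsilon)/\log(1/\rho)\rceil$. Call a shape *short* if it has fewer than $J$ internal nodes. There are at most $4^J$ short shapes, and each has at most $J$ leaves. By Lemma 1, the remaining shapes have total probability at most $\varepsilon/2$.

Note that (3) is the law of the readout after a random number of steps, and that this number is at least $j$ with probability $(1-\lambda)^j$.

**Part (a).** Let $|\tau|$ be the number of nodes of $\tau$. By Lemma 1, the series

$$\sum_{|\tau|>1}\Pr(\tau)(1-\lambda)^{-|\tau|}$$

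converges for small $\lambda$, and it tends to $1-\alpha$ as $\lambda\to0$. Fix $\lambda_0>0$ for which it is at most one.

The walker starts by drawing and storing an image $i_0$ from $o$. Independently, it chooses each short shape $\tau$ with $|\tau|>1$ with probability $\Pr(\tau)(1-\lambda_0)^{-|\tau|}$. With the remaining probability it stays idle.

It labels one node of $\tau$ per step in postorder, always treating the child with more leaves first. By induction, a subtree with $\ell$ leaves needs at most $1+\log\ell$ labels on the stack, since its second child has at most $\ell/2$ leaves. Finished states are absorbing and are read out as the root label. All other states are read out as $i_0$.

Shape $\tau$ is chosen and finished with probability exactly $\Pr(\tau)$. Conditional on not finishing a shape, the output has law $o$. Thus $\tilde x$ differs from $x$ only in that shapes which are not short contribute $o$ in place of their root law. The error is at most $\varepsilon$.

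A vertex records $i_0$, the shape, the number of completed steps and the stack. There are at most $N(1+4^J\cdot2J\cdot N^{1+\log J})$ vertices, which proves (a).

**Part (b).** It suffices to obtain error $O(\varepsilon)$ and then rescale $\varepsilon$.

*Step 1: a short list of seeds.* We use Newman's sampling argument [26], together with random thresholds in the spirit of [27]. A *seed* consists of a random shape, replaced by a single leaf if it is not short, and an independent uniform threshold in $(0,1]$ for each node. Each node takes the first label whose cumulative probability reaches its threshold. The root label is now a function of the seed and the query, and its law is within $\varepsilon$ of $x(q)$.

Let $\delta=1/\lceil NJ/\varepsilon\rceil$. Rounding the cumulative sums of $o$ and $r$ down to multiples of $\delta$ turns $q$ into one of at most $(1+1/\delta)^N$ grid queries $q'$. Call a seed *safe* for $q'$ if all its leaf thresholds are more than $2\delta$ from all cumulative sums of $q'$. A seed is unsafe with probability at most $4\delta NJ\le4\varepsilon$. A safe seed gives the same labels under $q$ and $q'$, and its leaf thresholds are more than $\delta$ from the cumulative sums of $q$.

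For each grid query, consider the event that the seed is unsafe and the $2^m$ events that the root label lies in a given set. By Hoeffding's inequality and a union bound, there is a list of $Q=O(\varepsilon^{-2}N\log(2/\delta))$ seeds on which all these events have frequency within $\varepsilon$ of their probability. For every $q$, a uniformly chosen listed seed is therefore safe with probability at least $1-5\varepsilon$, and its root label has law within $O(\varepsilon)$ of $x(q)$.

*Step 2: evaluation in small space.* Fix a seed and let $b=\lceil\log N\rceil+1$. Every internal node now carries a fixed function of two $b$-bit labels. The Cook–Mertz theorem ([18]; see [19, Theorem 2.2] for this form) states that a binary tree of height at most $d$ with such functions can be evaluated deterministically in space $O(b+d\log b)$, given read-only access to its tables and leaf labels.

Our shape may have height close to $J$, so we apply the theorem twice. Call a node *big* if it has more than $\sqrt J$ leaves below it. Every other node has height less than $\sqrt J$ and can be evaluated in space $O(b+\sqrt J\log b)$.

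Suppose the root is big. There are fewer than $\sqrt J$ big nodes without a big child, and hence fewer than $\sqrt J$ with two big children. In the tree of big nodes, merge each node having exactly one big child with that child. The result is a binary tree of height less than $\sqrt J$. Any of its leaf labels or table entries can be computed by climbing the merged chain, holding one label and evaluating the non-big children as they occur.

Apply the theorem to this contracted tree, recomputing its input bits on demand. The total space, including input addresses, is

$$O(b+\sqrt J\log b)=O(b+J)=O(\log(N/\varepsilon)).$$

The computation thus has at most $B=(N/\varepsilon)^{O(1)}$ configurations and halts within $B$ steps. It depends on the query only when it looks up a leaf label.

*Step 3: the walker.* The walker chooses a listed seed uniformly and runs this computation. To look up a leaf label, it scans the possible labels in order. It estimates each cumulative probability from $D=\lceil\delta^{-2}\ln(2NB/\varepsilon)\rceil$ fresh draws, and returns the first label whose estimate reaches the threshold.

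For a safe seed, Hoeffding's inequality shows that all lookups are correct with probability at least $1-\varepsilon$. In that case the walker halts within $BND$ steps. Halting states are absorbing and are read out as their output. All other readouts, and transitions that only incorrect lookups can require, are defined arbitrarily.

With $\lambda=\varepsilon/(BND)$, the walk has fewer than $BND$ steps with probability at most $\varepsilon$. The error is $O(\varepsilon)$, and there are $O(QBND^2)=(N/\varepsilon)^{O(1)}$ vertices. ∎

## APPENDIX B
## CORRELATION BOUNDS

A *program* of width $S$ reads coordinates of $a\in\mathbb F_p^K$ in a fixed sequence, called its *schedule*, which may contain repetitions. It has at most $S$ states at each step. The next state depends on the step, the current state and the value read. The last state determines an output in $\mathbb F_p\cup\{\bot\}$. The initial state, the transitions and the output may be randomized. For uniform $a$, put

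$$\mathrm{succ}=\Pr[\text{output}=F(a)],\qquad \mathrm{adv}=\mathrm{succ}-\tfrac1p\Pr[\text{output}\ne\bot].$$

**Lemma 3:** Let $h\ge1$ and $9^h\le p^{1/4}$.

(i) If the schedule omits a leaf, then $\mathrm{adv}=0$.

(ii) If the schedule has length at most $K$ and $S\le p^{h-1}$, then $\mathrm{succ}\le2p^{-1/3}$.

(iii) For each integer $\nu\ge1$ there are $c_\nu>0$ and $h_\nu$ such that, if $h\ge h_\nu$, the schedule has length at most $\nu K$, and $S\le p^{c_\nu h}$, then $|\mathrm{adv}|\le p^{-c_\nu h}$.

*Proof:* By fixing the randomness, we may assume that the program is deterministic. Part (i) holds because $F$ is a bijection in the omitted coordinate. We now assume that every leaf is read.

**Part (ii).** Every leaf is read exactly once. Let $V$ be the last value read. Let $w_1,\dots,w_h$ be the cubes of the values of the siblings along the path from its leaf to the root. Then $w$ is uniform on $\mathbb F_p^h$ and

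$$F=\phi_w(V):=\big(\cdots\big((V^3+w_1)^3+w_2\big)^3\cdots\big)^3+w_h.$$

Distinct $w$ give distinct polynomials. Indeed, let $f,g$ be monic of the same positive degree, with $f^3-g^3$ constant. The factor $f^2+fg+g^2$ has leading coefficient $3\ne0$ and positive degree, so $f=g$. The assertion follows by induction on $h$. Two of these polynomials therefore agree on at most a fraction $3^h/p\le p^{-7/8}$ of $\mathbb F_p$.

A fixed function can agree with at most $2p^{1/3}$ of them on a fraction at least $p^{-1/3}$ each. Otherwise, by inclusion–exclusion, $\lceil2p^{1/3}\rceil$ agreement sets would have a union of density at least $2-3p^{2/3-7/8}$. This exceeds one, since $p\ge9^4$.

Given the other leaves, the output is one of at most $S$ fixed functions of $V$. Hence

$$\mathrm{succ}\le p^{-1/3}+2Sp^{1/3-h}\le2p^{-1/3}.$$

**Part (iii).** We find two sets of leaves that alternate often in the tree but rarely in the schedule.

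*Step 1: monotone runs.* We claim that for each $j\ge1$ there is $\delta_j>0$ with the following property. If each letter of a sufficiently large ordered alphabet $Z$ occurs exactly $j$ times in a word, then the restriction of the word to some set of at least $|Z|^{\delta_j}$ letters is a concatenation of at most $j$ weakly monotone words.

For $j=1$ this is the Erdős–Szekeres theorem. For $j>1$, give each letter the open interval between its first and last positions. By Dilworth's theorem, at least $\sqrt{|Z|}$ of these intervals are pairwise disjoint, or at least $\sqrt{|Z|}$ have a common point. In the first case the restricted word consists of one constant block per letter, and Erdős–Szekeres applies again. In the second, cut the word at a common point that is not an integer. At least $\sqrt{|Z|}/j$ letters have the same number $j'\in[1,j-1]$ of occurrences before the cut. Apply induction to the first part, and then to the second part restricted to the surviving letters. This proves the claim.

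At least $K/2$ leaves occur at most $2\nu$ times in the schedule, so at least $K/(4\nu)$ occur equally often and at most $2\nu$ times. For large $h$, we obtain a set $Z$ of at least $2^{\delta h}$ leaves, with $\delta=\delta(\nu)>0$, on which the schedule has at most $2\nu$ monotone runs.

*Step 2: an alternating path.* Put $\Phi(h,d)=\sum_{i<d}\binom hi$. We claim that any set of more than $\Phi(h,d)$ leaves contains $\ell_0,\dots,\ell_d$ such that:

- the paths from $\ell_1,\dots,\ell_d$ join the path from $\ell_0$ to the root at strictly increasing heights;
- for $i\ge1$, the leaf $\ell_i$ is to the left of $\ell_0$ if $i$ is odd, and to its right if $i$ is even.

The cases $d=0$ and $h=0$ are trivial. Otherwise use $\Phi(h,d)=\Phi(h-1,d)+\Phi(h-1,d-1)$, as in the Sauer–Shelah lemma. If one half of the tree contains more than $\Phi(h-1,d)$ of the leaves, apply induction there. If not, both halves contain more than $\Phi(h-1,d-1)$. Choose $\ell_d$ in the required half and apply induction to the other half.

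For a sufficiently small $c'=c'(\nu)>0$, put $b=\lfloor c'h\rfloor$ and $d=4b+1$. Then $\Phi(h,d)<2^{\delta h}$, so we can choose these leaves in $Z$.

*Step 3: rectangles.* Fix all coordinates except those of $\ell_1,\dots,\ell_d$. Call those with odd index *left* and those with even index *right*. A monotone run changes side at most once, so the reads of these coordinates form at most $4\nu$ one-sided blocks. The states at the ends of the blocks partition the inputs into at most $S^{4\nu}$ rectangles $X\times Y$, where $X$ and $Y$ are sets of left and right inputs. The output is constant on each rectangle.

Let $V_i$ be the value at the node where the path from $\ell_i$ joins. After a bijective change of each free coordinate to a variable $w_i$,

$$V_1=w_1,\qquad V_{i+1}=\pi_i(V_i)+w_{i+1}.$$

Each $\pi_i$ is a permutation polynomial of degree between $3$ and $3^h$, and $F$ is a bijective function of $V_d$. Let $\chi$ be a nontrivial additive character of $\mathbb F_p$. By Fourier inversion, the contribution of a rectangle to $\mathrm{adv}$ has absolute value at most

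$$\max_{\xi_d\ne0}\big|\mathbb E[1_X1_Y\,\chi(\xi_dV_d)]\big|. \tag{8}$$

*Step 4: the character sum.* Put $U_i(\xi,\zeta)=\mathbb E_V\,\chi(\xi\pi_i(V)-\zeta V)$. Since $\pi_i$ is a permutation, $U_i$ is unitary and vanishes when exactly one argument is zero. Its restriction to nonzero arguments is therefore unitary.

Weil's bound [28, Theorem 5.38] states that $|\sum_V\chi(f(V))|\le(\deg f-1)\sqrt p$ when $1\le\deg f<p$. The restricted entries thus have modulus at most $3^h/\sqrt p$. Expanding successively, the expectation in (8) equals

$$\sum_{\xi_1,\dots,\xi_{d-1}\ne0}\hat X(\xi_1,\xi_3,\dots,\xi_d)\,\hat Y(\xi_2,\xi_4,\dots,\xi_{d-1})\prod_{i=1}^{d-1}U_i(\xi_{i+1},\xi_i).$$

Here $\hat X=\mathbb E[1_X\chi(\sum_{i\text{ odd}}\xi_iw_i)]$, and $\hat Y$ is defined similarly. By Parseval's identity, both have Euclidean norm at most one.

Fix the $b$ frequencies $\xi_1,\xi_5,\dots,\xi_{4b-3}$. The remaining bilinear form is a tensor product of $b$ matrices, one for each $i=1,5,\dots,4b-3$. The matrix for $i$ has row index $\xi_{i+2}$, column index $(\xi_{i+1},\xi_{i+3})$, and entries

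$$U_i(\xi_{i+1},\xi_i)\,U_{i+1}(\xi_{i+2},\xi_{i+1})\,U_{i+2}(\xi_{i+3},\xi_{i+2})\,U_{i+3}(\xi_{i+4},\xi_{i+3}).$$

The two middle factors form a matrix with orthonormal rows. The outer factors multiply its columns by numbers of modulus at most $9^h/p\le p^{-3/4}$. The tensor product therefore has operator norm at most $p^{-3b/4}$.

By Cauchy–Schwarz, the norms of the slices of $\hat X$ obtained by fixing the $b$ frequencies sum to at most $p^{b/2}$. Hence (8) is at most $p^{-b/4}$. Summing over rectangles and averaging over the fixed coordinates gives $|\mathrm{adv}|\le S^{4\nu}p^{-b/4}$. For large $h$ we have $b\ge c'h/2$, and $c_\nu=c'/(32\nu+8)$ works. ∎

## APPENDIX C
## PROOF OF THEOREM 2

A draw from the concept vector in (6) is specified by an *index* in $\{0,\dots,K\}$. Index $0$ has probability $1-\eta$, and every other index has probability $\eta/K$. For a sequence $\omega$ of indices, let $|\omega|$ count its nonzero entries.

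For an affine diffusion, $P(q(a,\eta))$ and $v(q(a,\eta))$ are the corresponding mixtures of their values at $(e_\star,e_0)$ and at the queries $(e_\star,e_{\langle s(\ell),a_\ell\rangle})$. Expanding (3) therefore writes the diffusion as a mixture of programs of width $S$, with weights independent of $a$. The sequence $\omega$ has geometric length and independent entries, and deleting its zeros gives the schedule. The program outputs $c$ if the readout is $[c]$, and $\bot$ otherwise.

Let $L=\lceil C_0\lambda^{-1}\log(1/\varepsilon)\rceil$, where the constant $C_0\ge1$ ensures that $L\ge2/\kappa$, $\rho^L\le\varepsilon$ and $(1-\lambda)^L\le\varepsilon$. Let $K=2^h$ be the largest power of two not exceeding $\log(1/\varepsilon)/(20\log L)$. If this ratio is less than two, then $H(\varepsilon,\lambda)$ is bounded above by a constant and the theorem is trivial. Otherwise,

$$h\ge H(\varepsilon,\lambda)-O(1),\qquad K\le\min\{L,\log N\},\qquad\varepsilon\le L^{-20K}.$$

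Take the tree database. Suppose that an affine diffusion with restart probability at least $\lambda$ has error at most $\varepsilon$ and $S\le p^{h-1}$.

Average the score of $[F(a)]$ at $q(a,\eta)$ over uniform $a$. For both MultiVCRank and the diffusion, the average has the form

$$\sum_{j\ge0}\mu_j\sum_{\omega\in\{0,\dots,K\}^j}(1-\eta)^{j-|\omega|}(\eta/K)^{|\omega|}f(\omega).$$

Here $\mu_j$ is the probability of making $j$ concept draws, and $f(\omega)$ is the conditional probability of returning $[F(a)]$. Neither depends on $\eta$. For MultiVCRank, the draws are the Z-leaves from left to right.

In each case the terms with $j>L$ total at most $\varepsilon$. Deleting them gives two polynomials of degree at most $L$ that differ by at most $3\varepsilon$ on $[0,1]$. Markov's inequality states that $\max|\psi'|\le2L^2\max|\psi|$ on $[0,1]$ when $\deg\psi\le L$. Applying it $K$ times shows that the two coefficients of $\eta^K$ differ by at most $3\varepsilon(2L^2)^K$.

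Each of these coefficients equals

$$\sum_{j\le L}\mu_j\sum_{|\omega|\le K}(-1)^{K-|\omega|}\binom{j-|\omega|}{K-|\omega|}K^{-|\omega|}f(\omega).$$

For fixed $j$, the absolute values of the multipliers of $f(\omega)$ in the inner sum add up to $2^K\binom jK\le(2L)^K$.

For the diffusion, Lemma 3(ii) bounds the coefficient by $2(2L)^Kp^{-1/3}$ in absolute value.

For MultiVCRank, $f(\omega)\le1/p$ when $|\omega|<K$, because some coordinate of $a$ is never drawn. The terms with $|\omega|=K$ are nonnegative, and by Lemma 2 the term $\omega=(1,\dots,K)$ is at least $(\kappa/K)^K$. The coefficient is thus at least $(\kappa/K)^K-(2L)^K/p$.

By (4), $p^{-1/3}\le N^{-1/4}\le\varepsilon^{1/4}$. Comparing the two coefficients gives

$$(\kappa/K)^K\le3\varepsilon(2L^2)^K+3(2L)^Kp^{-1/3}\le6\varepsilon^{1/4}(2L^2)^K.$$

Since $K\le L$ and $2/\kappa\le L$, this implies $1\le6\varepsilon^{1/4}L^{4K}\le6L^{-K}<1$, a contradiction. Hence $S>p^{h-1}\ge N^{h-2}$. ∎

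## APPENDIX D
## PROOF OF THEOREM 3

**Lemma 4:** In the tree database, at any query $q(a,\eta)$, every image $[c]$ with $c\ne F(a)$ has MultiVCRank score at most $1/((1-2\theta)p)$.

*Proof:* Call $[u,c]$ and $\langle u,c\rangle$ *false* if $c$ is not the value of node $u$ on input $a$. False items have no mass in the query. If $\{i,j\}\in M_k$, it is impossible for exactly one of $i,j,k$ to be false. Let $\mu$ be the largest entry of $x$, $y$ or $z$ at a false item.

Let $i$ be false, and consider $\sum_{j,k}t^{(1)}_{ijk}y_jz_k$. The terms with $j=i$ total at most $\mu$. By (5), the other terms with $\{i,j\}\notin M_k$ total at most $1/m$. In the remaining terms, each $j$ and each $k$ occurs at most once, and one of the two is false, so $y_jz_k\le\mu(y_j+z_k)$. Their coefficients are at most $1/2$, so they total at most $\mu$. Thus $x_i\le\theta(2\mu+1/m)$, and the same bound holds for $y_i$.

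Let $k$ be false, and consider $\sum_{i,j}t^{(3)}_{ijk}x_iy_j$. Unmatched pairs contribute at most $1/m$. Matched pairs satisfy $x_iy_j\le\mu(x_i+y_j)$ and contribute at most $2\mu$. Altogether $\mu\le\theta(2\mu+1/m)$, which proves the lemma. ∎

Put $L=\lceil(A+1)\lambda^{-1}\log N\rceil$, $\eta=L^{-2}$ and $\nu=8A(A+1)$. Let $K=2^h$ be the largest power of two not exceeding $\log N/(4A\log L)$. Then $h\ge H-O_A(1)$, where $H=H(1/N,\lambda)$.

If $H$ is at most a constant depending on $A$, a small enough $c$ makes the theorem trivial. We may therefore assume that $h\ge\max\{1,h_\nu,H/2\}$ and $c_\nu h\ge2(A+1)$. For large $N$ we also have $L\ge2/\kappa$.

Take the tree database. By Lemma 2, the score of $[F(a)]$ at $q(a,\eta)$ is at least

$$(\kappa\eta/K)^K\ge(2/L^4)^K\ge2N^{-1/A}.$$

By Lemma 4 and (4), every other image $[c]$ has score at most $N^{-1/A}$. Requirement (7) then gives, for every $a$,

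$$\tilde x_{[F(a)]}-\frac1p\sum_c\tilde x_{[c]}\ge\tfrac12N^{-A}. \tag{9}$$

The average of the left side over $a$ is the average of $\mathrm{adv}$ over the mixture of programs described in Appendix C. The sequence $\omega$ has length greater than $L$ with probability at most $(1-\lambda)^L\le N^{-A-1}$. It has length at most $L$ and more than $\nu K$ nonzero entries with probability at most

$$(L\eta)^{\nu K}=L^{-\nu K}\le N^{-A-1},$$

because $K>\log N/(8A\log L)$.

If $S\le p^{c_\nu h}$, Lemma 3(iii) bounds $|\mathrm{adv}|$ by $p^{-c_\nu h}\le N^{-A-1}$ for all other sequences. The average is then at most $3N^{-A-1}$, which contradicts (9). Hence $S>p^{c_\nu h}\ge N^{3c_\nu H/8}$. ∎

## APPENDIX E
## PROOF OF THEOREM 4

Choose an integer $\nu\ge1$ with $(1-\lambda)^\nu\le\kappa/12$. Let $K=2^h$ be the largest power of two not exceeding $\sqrt{\log(1/\varepsilon)}$. For small $\varepsilon_0$, we have $h\ge h_\nu$ and $c_\nu h\ge1$, and $N$ is large. Take the ladder database and the queries $q(a,1)$.

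Let $\Pi$ be the set of parity-preserving permutations of $\{1,\dots,K\}$. Write $a_\pi=(a_{\pi(1)},\dots,a_{\pi(K)})$, and put

$$R(a)=\{[F(a_\pi)]:\pi\in\Pi\}.$$

Since $s(\pi(\ell))=s(\ell)$, Lemma 2 applies to each index sequence $\pi\in\Pi$. Different sequences give disjoint events, and $|\Pi|=((K/2)!)^2\ge(K/6)^K$. Therefore

$$\sum_{i\in R(a)}x_i\ge|\Pi|(\kappa/K)^K\ge(\kappa/6)^K. \tag{10}$$

Consider a normalized diffusion with restart probability at least $\lambda$ and $S\le p^{c_\nu h}$. Let $P_\ell$ and $v_\ell$ be its matrix and restart vector at the query $(e_\star,e_{\langle s(\ell),a_\ell\rangle})$. They depend on $a$ only through $a_\ell$.

Before normalization, the matrix at $q(a,1)$ is the average of the matrices at these $K$ queries. After normalization, each of its columns is consequently a convex combination of the corresponding columns of the $P_\ell$. The weights may depend on all of $a$, but in any case

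$$P(q(a,1))\le\sum_\ell P_\ell,\qquad v(q(a,1))\le\sum_\ell v_\ell$$

entrywise.

The terms of (3) with $j>\nu K$ have total mass at most $(\kappa/12)^K$. For $j\le\nu K$, the vector $WP^{j-1}v$ is dominated on the images $[c]$ by the sum of the output laws of $K^j$ programs of width $S$ and length $j$. Fix $\pi\in\Pi$. After the coordinates are renamed, Lemma 3(iii) shows that each of these programs returns $F(a_\pi)$ with probability at most $1/p+p^{-c_\nu h}\le2/p$. Summing over $\pi$ gives

$$\mathbb E_a\sum_{i\in R(a)}\tilde x_i\le(\kappa/12)^K+2K^{(\nu+1)K}/p.$$

Together with (10), this shows that the error is at least

$$\tfrac12(\kappa/6)^K-2K^{(\nu+1)K}/p.$$

As $\varepsilon\to0$, both $(6/\kappa)^K$ and $K^{(\nu+1)K}$ are $\varepsilon^{-o(1)}$, while $1/p\le\varepsilon^{3/4}$. The error therefore exceeds $\varepsilon$ when $\varepsilon_0$ is small enough.

Thus error at most $\varepsilon$ forces $S>p^{c_\nu h}\ge N^{3c_\nu h/4}$. Since $h\ge\frac12\log\log(1/\varepsilon)-1$, the theorem follows. ∎
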